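# Counting Processes Round by Round in Parameterized Shared-Memory Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a round-based register protocol, arbitrarily many identical finite-state processes move asynchronously through rounds, each of which has its own shared registers. Reachability is known to be PSPACE-complete for constraints that test which states are populated at each round. We ask what happens when the constraint may also count the processes of each round. Fix the visibility range $v\ge0$, the number $r\ge1$ of registers per round and the number $s\ge1$ of writable symbols. We prove that the problem is undecidable if $v\ge1$ and $s\ge2$, and Ackermann-complete in all other cases. Both lower bounds hold for a single question: can all processes end in a given state at pairwise distinct rounds? Our undecidability proof uses processes that change round between two memory accesses. This is necessary: without such processes, and with $v,r,s$ part of the input, reachability of counting constraints is decidable and hyper-Ackermann-complete.

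## 1 Introduction

**Parameterized verification with rounds.** Many distributed algorithms are meant to work for any number of participants and use new shared registers at every round. Round-based register protocols [4] were introduced to verify such algorithms, a typical one being the consensus algorithm of Aspnes [1]. Waldburger [14] showed that one can decide in polynomial space whether such a protocol reaches a configuration satisfying a *presence constraint*. These constraints may quantify universally over rounds, but they cannot tell one process from two.

Without rounds, counting keeps reachability in PSPACE [2]. With rounds, it allows one to say "at most one process in each round". This singles out an unbounded number of processes in a model where any process can otherwise be cloned. We determine what this ability costs.

**Contributions.** We study the *cardinality reachability problem* (CRP), in which the number of processes in a state at a round may be compared with constants. A special case is DISPERSE, which asks whether all processes can end in a given state at pairwise distinct rounds.

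First, DISPERSE is undecidable with one register per round, two writable symbols, and reads that look back by at most one round. The proof plays two kinds of error against each other. A number sent through a register can only shrink, because readers may miss writes. A number represented by a group of processes can only grow, because processes may be cloned. We arrange that a successful execution contains neither error.

Second, CRP is decidable when each register that is read from later rounds has a single writable symbol. This covers protocols whose processes only see their own round, as well as algorithms based on flags, such as that of Aspnes. The problem is then Ackermann-complete, and DISPERSE is hard already with one flag per round and no look-back. Together, these results classify both problems for every visibility range and all positive numbers of registers and writable symbols.

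Third, CRP is hyper-Ackermann-complete for protocols in which no process changes round after its first memory access.

**Related work.** For round-based register protocols, safety [4] and presence reachability [14] are PSPACE-complete. Both algorithms rest on abstractions that forget the number of processes. Cardinality constraints were studied for reconfigurable broadcast networks [7] and for roundless systems with one register [2], where reachability is PSPACE-complete.

The closest undecidability result is due to Bertrand, Ghorpade and Rubin [3], for round-based message-passing algorithms. They too use a condition "at most one process per round" to obtain a unique controller. However, their controller uses threshold guards to wait for all other processes, and their logic counts visits to locations along the execution. Here processes cannot count, and only the last configuration is constrained. The outcome differs as well: their problem is undecidable with communication-closed rounds, whereas ours is then decidable.

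Several of our tools are borrowed. Cyclic programs are a variant of the arithmetic machines of Minsky [10] and Conway [6]. Certifying a lossy computation by returning to its starting value is an idea used by Schnoebelen [13]. Slices are an unbounded counterpart of the footprints of [14]. A chain of processes simulating a lossy channel appears in [9], for broadcast networks with registers.

The proofs of four lemmas are in the appendix.

## 2 Round-Based Register Protocols

### 2.1 Definitions

We use the model of [14].

**Definition 1.** A *round-based register protocol* is a tuple $\mathcal P=\langle Q,Q_0,r,D,d_0,v,\Delta\rangle$. Here $Q$ is a finite set of states, $Q_0\subseteq Q$ is the set of initial states, $r$ is the number of registers per round, $D$ is a finite alphabet with initial symbol $d_0$, and $v$ is the visibility range. The transitions in $\Delta$ connect two states and carry one of the following actions, where $1\le\alpha\le r$:

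- $\mathsf{read}^{-i}_\alpha(d)$, with $0\le i\le v$ and $d\in D$;
- $\mathsf{write}_\alpha(d)$, with $d\in D\setminus\{d_0\}$;
- $\mathsf{Inc}$.

We let $s=|D|-1$, and omit $\alpha$ when $r=1$. The protocol is *uninitialized* if no transition reads $d_0$.

A *configuration* consists of a finite non-empty multiset of *locations* $(q,k)\in Q\times\mathbb N$, one for each process, and of a symbol for each register $\mathsf{rg}_\alpha[k]$. It is *initial* if all processes are in $Q_0\times\{0\}$ and all registers contain $d_0$. In a *step*, one process takes a transition. If the process is at round $k$, then:

- $\mathsf{read}^{-i}_\alpha(d)$ requires that $i\le k$ and that $\mathsf{rg}_\alpha[k-i]$ contains $d$;
- $\mathsf{write}_\alpha(d)$ sets $\mathsf{rg}_\alpha[k]$ to $d$;
- $\mathsf{Inc}$ moves the process to round $k+1$.

An *execution* is a finite sequence of steps from an initial configuration, and its last configuration is *reachable*.

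We use two elementary facts. First, whether a step at round $k$ is enabled does not depend on the steps taken at higher rounds. Second, one may add to an execution a *copycat* of any process, which repeats each step of that process immediately after it. All other steps remain enabled.

### 2.2 Cardinality Reachability Problems

A *term* is $m$ or $k+m$, where $m\in\mathbb N$ and $k$ is a variable. An *atom* has the form "$\#(q,t)\ge c$" or "$\mathsf{rg}_\alpha[t]$ contains $d$", where $t$ is a term and $c\ge1$ is a *threshold*. The expression $\#(q,t)$ denotes the number of processes at location $(q,t)$.

A *cardinality constraint* is a Boolean combination of variable-free atoms and of formulas $\exists k\,\phi$ and $\forall k\,\phi$, where $\phi$ is a Boolean combination of atoms. The presence constraints of [14] are those whose thresholds all equal 1.

> **Round-based CRP**
> **Input:** A protocol $\mathcal P$ and a cardinality constraint $\psi$.
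> **Question:** Does some reachable configuration satisfy $\psi$?

> **DISPERSE**
> **Input:** A protocol $\mathcal P$ and a state $q_f$.
> **Question:** Is there a reachable configuration whose processes are all in $q_f$, at pairwise distinct rounds?

An execution that reaches such a configuration is *dispersing*. DISPERSE is the case of CRP given by
$$\forall k\ \Big(\neg\big(\#(q_f,k)\ge2\big)\ \wedge \bigwedge_{q\ne q_f}\neg\big(\#(q,k)\ge1\big)\Big).$$
Deleting the first conjunct gives the problem TARGET of [14], which is in PSPACE.

**Example 2.** Let the initial state have an $\mathsf{Inc}$ loop and two paths to $q_f$, labelled $\mathsf{write}(a)\,\mathsf{read}^0(b)$ and $\mathsf{read}^0(a)\,\mathsf{write}(b)$. Two processes can reach $q_f$ together, so this is a positive instance of TARGET. Each process needs a partner that stays in its round, so it is a negative instance of DISPERSE.

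We write ACK for the Ackermannian class $\mathbf F_\omega$ and HACK for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$. Both are closed under primitive recursive reductions [11], so the encoding of constants is irrelevant. Our main result is the following.

**Theorem 3.** *Fix $v\ge0$, $r\ge1$ and $s\ge1$. For protocols with these parameters, CRP and DISPERSE are*

- *undecidable if $v\ge1$ and $s\ge2$;*
- *ACK-complete if $v=0$ or $s=1$.*

*The lower bounds hold for uninitialized protocols.*

A protocol need not use all its registers, symbols or visibility range. The theorem therefore follows from Propositions 7, 9 and 12.

### 2.3 Configurations as Words

Let $c$ be the largest threshold of $\psi$, or 1 if there is none, and let $\Sigma=\{0,\dots,c\}^Q\times D^r$. The *letter* of round $k$ in a configuration gives the numbers $\min(c,\#(q,k))$ and the contents of the registers of round $k$. A word $\sigma_0\cdots\sigma_K$ *describes* the configuration if each $\sigma_k$ is the letter of round $k$ and no process is beyond round $K$.

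**Lemma 4.** *One can build in elementary time a finite automaton $\mathcal A_\psi$ over $\Sigma$ with the following property. If $w$ describes a reachable configuration $\gamma$, then $\mathcal A_\psi$ accepts $w$ if and only if $\gamma\models\psi$.*

### 2.4 Unreliable Machines

A *counter machine* has finitely many control states and finitely many counters over $\mathbb N$. Its transitions are labelled $\mathsf{inc}(z)$, $\mathsf{dec}(z)$ (which requires $z>0$) or $\mathsf{zero}(z)$ (which requires $z=0$). In a *lossy* run, counters may also decrease spontaneously at any time. In a *gainy* run, they may increase spontaneously at any time.

A *lossy channel system* is a finite automaton that sends messages to, and receives messages from, one FIFO channel. The channel is initially empty and may lose any message at any time.

**Theorem 5** (known; see also [11]).

1. *Given a counter machine and states $\ell_0,\ell_f$, the existence of a lossy run from $(\ell_0,\vec0)$ to $(\ell_f,\vec0)$ is ACK-complete* [8, 13].
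2. *Reachability of a control state in a lossy channel system is HACK-complete* [5, 12].

Item 1 also holds for gainy runs: reverse all transitions, and exchange $\mathsf{inc}$ with $\mathsf{dec}$ and $\ell_0$ with $\ell_f$.

## 3 Undecidability of the General Case

### 3.1 Cyclic Programs

A reader cannot detect repeated writes of one symbol, so a register with two writable symbols essentially transmits a number of alternations. We therefore start from machines whose whole memory is one integer.

A *cyclic program* consists of a modulus $N$ and instructions $I_0,\dots,I_{m-1}$. Instruction $I_j$ is either

- a *multiplication*: "if $n\in G_j$ then $n:=n\cdot p_j$", or
- a *division*: "if $n\in G_j$ then $n:=n/p_j$".

Here $p_j$ is a prime dividing $N$, and $G_j$ is a union of residue classes modulo $N$. In a division, $G_j$ contains only multiples of $p_j$. We require that $I_0$ is a multiplication and that $1\in G_0$.

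Indices of instructions are read modulo $m$. Let $f_k(n)\in\{1,p_k,1/p_k\}$ be the factor by which $I_k$ changes $n$. The *orbit* of the program is given by $n_0=1$ and $n_{k+1}=f_k(n_k)\,n_k$. The program *returns* if $n_{K+1}=1$ for some $K\ge0$.

**Lemma 6.** *It is undecidable whether a cyclic program returns.*

### 3.2 Reduction to DISPERSE

**Proposition 7.** *DISPERSE is undecidable for uninitialized protocols with $v=1$, $r=1$ and $s=2$.*

*Proof.* Given a cyclic program, we build a protocol over $D=\{d_0,a,b\}$. Every process keeps its round modulo $m$ in its state. To *stop* is to enter $q_f$, which has no outgoing transition. A process *emits a pulse* by executing $\mathsf{write}(a)\,\mathsf{write}(b)$. It *receives a pulse* by executing $\mathsf{read}^{-1}(a)\,\mathsf{read}^{-1}(b)$.

At a round $k\ge1$, for $f\in\{1,p_k,1/p_k\}$, the procedure $\mathrm{Relay}(f)$ is a loop that receives one pulse per iteration.

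- If $f$ is an integer, it emits $f$ pulses after each pulse received.
- If $f=1/p_k$, it emits one pulse after every $p_k$-th pulse received.

After $n\ge1$ iterations, the process may stop provided that $f_k(n)=f$. It has then emitted $f_k(n)\,n$ pulses. The procedure only stores $n$ modulo $N$, so it is finite-state.

There are three kinds of processes, each with its own initial state.

- A *starter* stays at round 0. It executes $\mathsf{read}^0(a)$, emits $p_0$ pulses and stops.
- A *free process* moves to any round $k\ge1$. There it may run $\mathrm{Relay}(1)$. If $I_k$ is a multiplication, it may instead execute $\mathsf{read}^0(a)$ and then run $\mathrm{Relay}(p_k)$.
- A *debtor* moves to any round $k\ge0$ such that $I_k$ is a multiplication. It *signs* there by executing $\mathsf{write}(a)$, and remembers $p=p_k$. It then moves to a round $k'>k$ such that $I_{k'}$ is a division by $p$, and runs $\mathrm{Relay}(1/p)$.

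We regard a starter as a relay of round 0 that receives one pulse and applies the factor $f_0(1)=p_0$.

*Suppose that there is a dispersing execution.* Every process acts as a relay exactly once, at the round where it stops. Hence each round has at most one relay. Only relays write $b$, and a relay of round $k\ge1$ reads $b$ from round $k-1$. The rounds that have a relay therefore form an interval $\{0,\dots,K\}$.

Let $x_k$ be the number of pulses received by the relay of round $k$, and let $y_k=f_k(x_k)\,x_k\ge1$ be the number it emits. We have $x_0=1$. The relay of round $k+1$ reads $a$ between any two of its reads of $b$, so these reads return distinct writes of $b$. Therefore
$$x_{k+1}\le y_k\qquad(0\le k<K).\tag{1}$$

Fix a prime $p$. A relay with factor $p$ reads $a$ in its own register before writing anything. Its round has no other relay, so this $a$ is the signature of a debtor for $p$. Each debtor signs only once. Each debtor for $p$ also becomes a relay with factor $1/p$, and distinct debtors do so at distinct rounds. Thus the factor $1/p$ occurs at least as often as the factor $p$. This holds for all $p$, so
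$$\prod_{k=0}^{K}f_k(x_k)\le1.\tag{2}$$

By (1) and (2),
$$1\ \le\ y_K\ =\ \prod_{k=0}^{K}f_k(x_k)\cdot\prod_{k=0}^{K-1}\frac{x_{k+1}}{y_k}\ \le\ 1.$$
Hence $y_K=1$ and all inequalities (1) are equalities. By induction $x_k=n_k$ for all $k\le K$, and so $n_{K+1}=1$.

*Conversely, suppose that $n_{K+1}=1$.* The exponent of each prime $p$ in $n_0,\dots,n_{K+1}$ starts at 0, ends at 0 and is never negative. So the rounds $k\le K$ with $f_k(n_k)=p$ can be matched bijectively with the rounds $k'\le K$ with $f_{k'}(n_{k'})=1/p$, in such a way that $k<k'$ in each pair. Take one debtor for each pair, one starter, and one free process for each $k\in\{1,\dots,K\}$ with $f_k(n_k)\ge1$. Each round $k\le K$ is assigned exactly one relay.

First let the debtors sign, and let all processes move to the rounds where they will be relays. Next let the multiplying relays read the signatures. Finally, run the starter under the following recursive schedule. After each write by the relay of a round $k<K$, the relay of round $k+1$ reads that symbol and performs the writes that this read triggers, before round $k$ continues.

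No pulse is missed, so the relay of round $k$ receives $n_k$ pulses and may stop. The execution is dispersing, and Lemma 6 concludes the proof. ∎

**Remark 8.** A dispersing execution of this protocol has exactly $K+1$ processes, where $n_{K+1}=1$. Hence no computable function of the protocol bounds the number of processes needed for dispersion.

## 4 Ackermann-Completeness for Flagged Protocols

A register index $\alpha$ is *exported* if some transition carries $\mathsf{read}^{-i}_\alpha(d)$ with $i\ge1$. A protocol is *flagged* if, for each exported $\alpha$, all transitions that write to $\alpha$ write the same symbol $a_\alpha$. Every protocol with $v=0$ or $s=1$ is flagged.

### 4.1 Hardness with One Flag per Round

**Proposition 9.** *DISPERSE is ACK-hard for uninitialized protocols with $v=0$, $r=1$ and $s=1$.*

*Proof.* We reduce from the gainy version of Theorem 5(1). Add to the machine a counter $z_*$, two states $\ell_{\rm in}$ and $\ell_{\rm out}$, and the transitions $(\ell_{\rm in},\mathsf{inc}(z_*),\ell_0)$ and $(\ell_f,\mathsf{dec}(z_*),\ell_{\rm out})$. The instance is positive if and only if some gainy run from $(\ell_{\rm in},\vec0)$ takes at least one transition and ends with all counters at zero.

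Let $t_0\cdots t_K$ be a path of transitions from $\ell_{\rm in}$. A *debt* is a triple $(z,i,j)$ with $i<j$ such that $t_i$ increments $z$, $t_j$ decrements $z$, and no transition between them is labelled $\mathsf{zero}(z)$. The path is *balanced* if there is a set of debts in which every increment starts at least one debt and every decrement ends at most one.

The path carries a gainy run from $\vec0$ to $\vec0$ if and only if it is balanced. Indeed, given such a run, view the counters as piles of tokens. Each token created by an increment is removed by a later decrement, with no zero test of that counter in between. This defines the debts. Conversely, given the debts, let the value of $z$ after $t_h$ be the number of debts $(z,i,j)$ with $i\le h<j$. All zero tests succeed. Gains account for the increments that start several debts and for the decrements that end none.

We now build the protocol. Rounds are grouped into *blocks* of equal length, and processes store their position in the current block. A block consists of a *signature round*, then one round for each transition of the machine, then two *exit rounds*. A process *raises* the flag of its round by $\mathsf{write}(a)$ and *sees* it by $\mathsf{read}^0(a)$. There are two kinds of processes.

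- A *controller* chooses a block $i$ and a transition $t$. If $i=0$, then $t$ must leave $\ell_{\rm in}$. Otherwise, while crossing block $i-1$, it must see the flag of a transition that leads to the source of $t$. In block $i$, it must see the signature flag if $t$ is an increment. It then raises the flag of $t$ and stops at the first exit round.
- A *debtor* chooses a block and raises its signature flag. In that block it must see the flag of a transition labelled $\mathsf{inc}(z)$ for some $z$, which it remembers. In each following block, it must see the flag of a transition not labelled $\mathsf{zero}(z)$. If this transition is labelled $\mathsf{dec}(z)$, it may stop at the second exit round of that block.

Consider a dispersing execution. Each block has at most one controller, and only controllers raise the flags of transitions. There is at least one process, and a debtor cannot stop without a controller. So the blocks that have a controller form an interval $\{0,\dots,K\}$, and their transitions form a path from $\ell_{\rm in}$. Each debtor defines a debt of this path. Each increment starts a debt, since its controller saw a signature. Each decrement ends at most one debt, since at most one debtor stops in each block. The path is thus balanced.

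Conversely, given a balanced path, take one controller for each of its transitions and one debtor for each debt. Schedule the rounds in increasing order. Within a round, perform the writes, then the reads, then the $\mathsf{Inc}$ steps. This execution is dispersing. ∎

### 4.2 Slices

Fix a flagged protocol. Lower rounds affect round $k$ in only two ways: processes arrive, and exported registers are written for the first time. Let $\Phi$ be the set of pairs $(i,\alpha)$ with $1\le i\le v$ and $\alpha$ exported. We call these pairs *signals*.

A *slice at round $k$* is a finite sequence of events of three types:

- an *arrival* $q\in Q$, which adds a process at $(q,k)$;
- a signal $(i,\alpha)$ with $i\le k$, which sets $\mathsf{rg}_\alpha[k-i]$ to $a_\alpha$;
- a transition, taken by a process at round $k$.

Each signal occurs at most once. Starting with no process and with $d_0$ in all registers, each transition must be enabled when it occurs.

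The *letter* of a slice $\eta$ is the letter of round $k$ at its end. Its *input* $\mathrm{in}(\eta)$ is its subsequence of arrivals and signals. Its *output* $\mathrm{out}(\eta)$ is obtained by scanning $\eta$ and producing

- $q'$ for each $\mathsf{Inc}$ transition leading to $q'$;
- $(1,\alpha)$ for the first write to each exported $\alpha$;
- $(i+1,\alpha)$ for each signal $(i,\alpha)$ with $i<v$.

Two words over $Q\cup\Phi$ are *equivalent* if one is obtained from the other by repeatedly swapping adjacent letters of $Q$. A *chain* is a sequence $\eta_0,\dots,\eta_K$, where $\eta_k$ is a slice at round $k$, such that:

- $\mathrm{in}(\eta_0)\in Q_0^+$;
- $\mathrm{in}(\eta_{k+1})$ is equivalent to $\mathrm{out}(\eta_k)$ for all $k<K$;
- $\mathrm{out}(\eta_K)$ contains no state.

**Lemma 10.** *A word describes a reachable configuration if and only if it is the sequence of letters of a chain.*

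An input contains at most $|\Phi|$ signals. Up to equivalence, it can therefore be stored in a fixed number of counters. This is where the restriction to flagged protocols matters.

### 4.3 An Ackermannian Algorithm

A *token machine* has a finite control and finitely many *bins* of tokens. A transition may create a token in a given bin, move a token from a given bin to a given bin, delete a token from a given bin, test that a given bin is empty, or do nothing.

The machine is *repeatable* if, for every transition $(\theta,o,\theta')$ whose operation $o$ is a creation or a move, $(\theta',o,\theta')$ is also a transition. It *accepts* if it can go from its initial to its final control state, with all bins empty at both ends.

**Lemma 11.** *Acceptance of repeatable token machines is in ACK.*

*Proof.* A *duplication* adds a token to a non-empty bin without changing the control state. We first show that allowing duplications does not change the reachable configurations.

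Consider the first duplication of a run, and a token $\tau$ in the bin concerned. Immediately after each earlier transition that created or moved $\tau$, apply the same operation to a twin of $\tau$, using the loop given by repeatability. Whenever another transition is taken, the twin is in the same bin as $\tau$, so the emptiness tests are unaffected. The duplication can now be dropped. Repeating this removes all duplications.

Next we build a counter machine of exponential size. For each bin $B$, it has a counter $z_B$ and a bit $e_B$ in its control, initially 0. Together they represent $e_B\,(z_B+1)$ tokens.

- To add a token, it sets $e_B$ to 1 if $e_B=0$, and executes $\mathsf{inc}(z_B)$ otherwise.
- To remove a token, it requires $e_B=1$. It then either executes $\mathsf{dec}(z_B)$, or executes $\mathsf{zero}(z_B)$ and sets $e_B$ to 0.
- A move is a removal followed by an addition.
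- An emptiness test checks that $e_B=0$.

Transitions that only change the control are zero tests on a spare counter. The target is the final state with all bits and all counters at zero.

Every run of the token machine is simulated without gains. Conversely, consider a gainy run. A gain in the middle of a move can be postponed to the end of that move. A gain on $z_B$ while $e_B=1$ is a duplication. A gain while $e_B=0$ has no effect until a token is added to $B$, and then amounts to a duplication. So every gainy run represents a run with duplications. The lemma follows from the gainy version of Theorem 5(1). ∎

**Proposition 12.** *CRP for flagged protocols is in ACK, even when $v$, $r$ and $D$ are part of the input.*

*Proof.* We build a token machine that guesses a chain one slice at a time. Its bins are $\mathrm{In}(q,j)$, $\mathrm{Cur}(q)$ and $\mathrm{Out}(q,j)$, for $q\in Q$ and $0\le j\le|\Phi|$.

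An input is stored as follows. Its sequence $\lambda$ of signals is kept in the control. Each occurrence of $q$ preceded by exactly $j$ signals is a token in $\mathrm{In}(q,j)$. These data determine exactly the equivalence class of the input. The output is stored in the same way, using a sequence $\lambda'$ and the bins $\mathrm{Out}$.

The control also holds $\min(k,v)$, the number $j$ of signals consumed, the registers of round $k$, and a state of $\mathcal A_\psi$. The machine works in four phases.

1. Create one or more tokens in the bins $\mathrm{In}(q,0)$ with $q\in Q_0$. The sequence $\lambda$ is empty.
2. Simulate any number of events.
   - An arrival $q$ moves a token from $\mathrm{In}(q,j)$ to $\mathrm{Cur}(q)$.
   - The next signal of $\lambda$ may be consumed after testing that all bins $\mathrm{In}(\cdot,j)$ are empty.
   - A read or write from $q$ to $q'$ moves a token from $\mathrm{Cur}(q)$ to $\mathrm{Cur}(q')$. In the same transition, the control checks the read or records the write.
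   - An $\mathsf{Inc}$ from $q$ to $q'$ moves a token from $\mathrm{Cur}(q)$ to $\mathrm{Out}(q',|\lambda'|)$.

   An event that produces an output signal appends it to $\lambda'$.
3. Check that $j=|\lambda|$ and that all bins $\mathrm{In}$ are empty. Delete tokens from each $\mathrm{Cur}(q)$, counting them up to $c$ in the control, and test that these bins are empty. Feed the resulting letter to $\mathcal A_\psi$.
4. If all bins are empty and $\mathcal A_\psi$ is in an accepting state, the machine may accept. It may also continue: it moves tokens from each $\mathrm{Out}(q,j')$ to $\mathrm{In}(q,j')$ and tests that the bins $\mathrm{Out}$ are empty. It then sets $\lambda:=\lambda'$, resets $\lambda'$, $j$ and the registers, updates $\min(k,v)$, and returns to phase 2.

The machine accepts if and only if the letters of some chain form a word accepted by $\mathcal A_\psi$. By Lemmas 4 and 10, this means that the instance of CRP is positive.

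The machine is repeatable. Indeed, the only creations and moves that change the control are the first creation and the writes, and performing one of these a second time changes nothing more in the control. The construction takes elementary time, so Lemma 11 applies. ∎

## 5 Hyper-Ackermann-Completeness for Sedentary Protocols

In Proposition 7, a process accesses the memory while at no more than two different rounds. We now show that one round would not suffice. A protocol is *sedentary* if, in its transition graph, no $\mathsf{Inc}$ transition is reachable from the destination of a read or a write.

**Theorem 13.** *CRP for sedentary protocols, with $v$, $r$ and $D$ part of the input, is HACK-complete. It is hard already for uninitialized protocols with $v=1$ and $r=1$.*

### 5.1 Rounds as Transducers

Fix a sedentary protocol. Let $A_k$ be the set of states reached from $Q_0$ by a path of exactly $k$ transitions, all labelled $\mathsf{Inc}$. In any execution, all $\mathsf{Inc}$ steps can be moved to the beginning. We may thus consider *static executions*, which place finitely many processes at locations $(q,k)$ with $q\in A_k$ and then only read and write. For convenience, we allow them to have no process.

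The *view of round $k$* is the content of the registers of rounds $k-v,\dots,k-1$, with an unreadable symbol $\bot$ for negative rounds. For $w\in\Sigma^k$, let $L(w)$ be the set of words $g_1\cdots g_n$, with $n\ge0$, for which there is a static execution such that:

- all its processes are at rounds below $k$;
- the final letters of rounds $0,\dots,k-1$ form $w$;
- there are times $\tau_1\le\dots\le\tau_n$ at which the views of round $k$ are $g_1,\dots,g_n$.

The set $L(w)$ is closed under taking subwords, and $L(\varepsilon)$ consists of all repetitions of the view $(\bot,\dots,\bot)$. A word $w$ describes a reachable configuration if and only if it contains a non-zero count and $L(w)\neq\emptyset$.

For $A\subseteq Q$ and $\sigma\in\Sigma$, we define a relation $R_{A,\sigma}$ on words of views. Take a single round, with finitely many processes in states of $A$ and with $d_0$ in its registers, and read a word $u$. After each view $g$ of $u$, the processes perform any finite sequence of reads and writes, where reads from lower rounds are answered by $g$. At any moments during this sequence, one may output the view of the next round, which is determined by $g$ and the current registers. The pair $(u,u')$ is in $R_{A,\sigma}$ if some such run outputs $u'$ and ends with letter $\sigma$.

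**Lemma 14.** *For all $w\in\Sigma^k$ and $\sigma\in\Sigma$, the set $L(w\sigma)$ is the image of $L(w)$ under $R_{A_k,\sigma}$. Moreover, each $R_{A,\sigma}$ is computed by a finite transducer that can be built in elementary time.*

### 5.2 Proof of Theorem 13

*Upper bound.* We build a lossy channel system that guesses $w$ letter by letter. Its control stores $A_k$ and a state of $\mathcal A_\psi$. It first sends a word of $L(\varepsilon)$ followed by a marker $\dashv$.

In each *cycle*, it guesses $\sigma$, runs the transducer for $R_{A_k,\sigma}$ on the views it receives, and sends the outputs. The cycle ends when it receives $\dashv$ with the transducer in a final state. It then sends $\dashv$, computes $A_{k+1}$ and feeds $\sigma$ to $\mathcal A_\psi$. After a cycle, it may enter its target state if $\mathcal A_\psi$ accepts and some guessed letter had a non-zero count.

If the marker is lost, no further cycle ends. Otherwise, the word received in a cycle is a subword of the word sent before that cycle. By Lemma 14 and closure under subwords, the word sent in the cycle that completes $w$ belongs to $L(w)$. Conversely, if $L(w)\ne\emptyset$, then Lemma 14 yields a run without losses that guesses $w$. So the target is reachable if and only if the instance is positive, and Theorem 5(2) applies.

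*Lower bound.* Consider a lossy channel system with initial state $\ell_0$ and target $\ell_f\ne\ell_0$. The writable symbols are its states, its messages and a separator $\circ$. A process *emits* $e$ by executing $\mathsf{write}(e)\,\mathsf{write}(\circ)$. It *gets* $e$ by executing $\mathsf{read}^{-1}(e)\,\mathsf{read}^{-1}(\circ)$.

A process may emit $\ell_0$ at round 0 and end in state $q_f$. It may instead move to a round $k\ge1$, choose a transition from $\ell$ to $\ell'$, and proceed as follows.

1. It gets $\ell$ and emits $\ell'$.
2. If the transition receives $e$, it gets $e$.
3. Any number of times, it gets a message and emits it.
4. If the transition sends $e$, it emits $e$.
5. It ends in state $q'_f$ if $\ell'=\ell_f$, and in $q_f$ otherwise.

This protocol is sedentary. The constraint says that all processes are in $q_f$ or $q_f'$, that each round has at most one process, and that some process is in $q'_f$.

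Suppose that the constraint is reached. As in Proposition 7, the occupied rounds form an initial interval. Thanks to the separators, each process gets a subword of what its predecessor emits. The emitted words are therefore the successive configurations of a lossy run that visits $\ell_f$.

Conversely, a lossy run to $\ell_f$ is simulated with one process per configuration and the recursive schedule of Proposition 7. Each process skips the messages that are lost before its transition. ∎

**Remark 15.** The upper bounds of Proposition 12 and Theorem 13 use $\psi$ only through $\mathcal A_\psi$. They therefore extend to monadic second-order formulas over the ordered set of rounds, with the same atoms and nested quantifiers. Indeed, the translation of such formulas into automata is primitive recursive.

| Protocols | Cardinality reachability |
|---|---|
| Flagged, in particular $v=0$ or $s=1$ | ACK-complete (Props. 9 and 12) |
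| Sedentary | HACK-complete (Thm. 13) |
| General, already with $v=1$, $r=1$, $s=2$ | Undecidable (Prop. 7) |

**Figure 1.** Summary of the results. With presence constraints, all three cases are in PSPACE [14].

## References

1. J. Aspnes. Fast deterministic consensus in a noisy environment. *Journal of Algorithms* 45(1), 2002.
2. A. R. Balasubramanian and C. Weil-Kennedy. Reconfigurable broadcast networks and asynchronous shared-memory systems are equivalent. GandALF 2021. arXiv:2108.07510.
3. N. Bertrand, P. Ghorpade and S. Rubin. Parameterized verification of asynchronous round-based distributed algorithms via reduction to finite-counter systems. CONCUR 2026. arXiv:2606.27867.
4. N. Bertrand, N. Markey, O. Sankur and N. Waldburger. Parameterized safety verification of round-based shared-memory systems. ICALP 2022. arXiv:2204.11670.
5. P. Chambart and Ph. Schnoebelen. The ordinal recursive complexity of lossy channel systems. LICS 2008.
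6. J. H. Conway. Unpredictable iterations. *Proceedings of the Number Theory Conference*, Boulder, 1972.
7. G. Delzanno, A. Sangnier, R. Traverso and G. Zavattaro. On the complexity of parameterized reachability in reconfigurable broadcast networks. FSTTCS 2012.
8. D. Figueira, S. Figueira, S. Schmitz and Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. LICS 2011.
9. L. Guillou, C. Mascle and N. Waldburger. Parameterized broadcast networks with registers: from NP to the frontiers of decidability. FoSSaCS 2024. arXiv:2306.01517.
10. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
11. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8(1), 2016.
12. S. Schmitz and Ph. Schnoebelen. Multiply-recursive upper bounds with Higman's lemma. ICALP 2011.
13. Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. MFCS 2010.
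14. N. Waldburger. Checking presence reachability properties on parameterized shared-memory systems. MFCS 2023. arXiv:2306.17476.

## Technical Appendix

### A Proof of Lemma 4

Let $M$ be the largest constant in the terms of $\psi$. The automaton stores the first $M+1$ letters and the last $M+1$ letters that it has read. After reading the letter of round $k+M$, it can evaluate at $k$ the body $\phi$ of each quantified formula. For each $\phi$, it records which truth values have occurred.

Suppose that $w=\sigma_0\cdots\sigma_K$ describes a reachable configuration. No process has ever been beyond round $K$, so all later rounds have the *blank* letter, with zero counts and $d_0$ in all registers. Hence each $\phi$ has the same value at all $k\ge K+1$.

Declare a state accepting if, after reading $M+1$ further blank letters, the stored information makes $\psi$ true. These letters complete the evaluations at $k=0,\dots,K+1$, so the automaton is correct. ∎

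### B Proof of Lemma 6

It is undecidable whether a deterministic two-counter machine started in $(\ell_0,0,0)$ reaches a state $\ell_f\ne\ell_0$ [10]. We may assume that $\ell_f$ has no outgoing transition and is only reached with both counters at zero.

Choose distinct primes: $\pi$, one prime $\pi_z$ for each counter $z$, and one prime $\pi_\ell$ for each state $\ell\ne\ell_f$. Let $N$ be their product. Encode the configuration $(\ell,h_1,h_2)$ by $\pi_\ell\,\pi_{z_1}^{h_1}\pi_{z_2}^{h_2}$, and encode $(\ell_f,0,0)$ by 1.

Instruction $I_0$ multiplies $n$ by $\pi_{\ell_0}$ if no $\pi_\ell$ divides $n$. It is followed by one group of instructions for each transition $(\ell,o,\ell')$, where $o$ acts on counter $z$:

1. If $\pi_\ell\mid n$ and $o$ is enabled, multiply by $\pi$. Here $\mathsf{inc}(z)$ is always enabled, $\mathsf{dec}(z)$ is enabled if $\pi_z\mid n$, and $\mathsf{zero}(z)$ is enabled if $\pi_z\nmid n$.
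2. If $\pi\pi_\ell\mid n$, divide by $\pi_\ell$.
3. For $\mathsf{inc}(z)$: if $\pi\mid n$, multiply by $\pi_z$. For $\mathsf{dec}(z)$: if $\pi\pi_z\mid n$, divide by $\pi_z$. For a zero test, this instruction is omitted.
4. If $\pi\mid n$, multiply by $\pi_{\ell'}$. This instruction is omitted if $\ell'=\ell_f$.
5. If $\pi\mid n$, divide by $\pi$.

Applied to the code of a configuration, a group performs its transition if it is enabled, and does nothing otherwise. In the first case, all intermediate values are multiples of $\pi$, hence different from 1.

The first application of $I_0$ produces the code of the initial configuration. Later applications do nothing as long as $\ell_f$ has not been reached. Each pass through the program performs at least one transition if one is enabled. So the orbit comes back to 1 if and only if the machine reaches $\ell_f$. ∎

### C Proof of Lemma 10

The *projection* of an execution on round $k$ lists, in their order of occurrence:

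- the steps at round $k$;
- the $\mathsf{Inc}$ steps at round $k-1$, as arrivals;
- the first writes to the exported registers of rounds $k-v,\dots,k-1$, as signals.

For $k=0$, it begins with one arrival for each process. Since the protocol is flagged, an exported register never changes after its first write. So the projection is a slice. The input of the projection on round $k+1$ is the output of the projection on round $k$. If $\sigma_0\cdots\sigma_K$ describes the last configuration, the projections on rounds $0,\dots,K$ thus form a chain with these letters.

Conversely, let $\eta_0,\dots,\eta_K$ be a chain. Moving an arrival earlier in a slice disables no transition, and changes neither the output nor the letter. We can therefore gather the arrivals right after the preceding signal, or at the beginning if there is none, and reorder each gathered group freely. So we may assume that $\mathrm{in}(\eta_{k+1})=\mathrm{out}(\eta_k)$ for all $k<K$, and that $\eta_0$ begins with all its arrivals.

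We build by induction an execution $\rho_k$ whose steps are at rounds at most $k$ and whose projection on each round $j\le k$ is $\eta_j$. The slice $\eta_0$ directly gives $\rho_0$.

Given $\rho_k$, the letters of $\mathrm{out}(\eta_k)=\mathrm{in}(\eta_{k+1})$ correspond, in order, to steps of $\rho_k$. These are exactly the steps that bring a process to round $k+1$ or change an exported register visible from that round. Every maximal block of consecutive transitions of $\eta_{k+1}$ follows an input letter. Insert this block into $\rho_k$ immediately after the corresponding step.

The inserted steps are enabled because $\eta_{k+1}$ is a slice. The old steps remain enabled because they are at lower rounds. This defines $\rho_{k+1}$.

Since $\mathrm{out}(\eta_K)$ contains no state, no process of $\rho_K$ goes beyond round $K$. The letters of the chain therefore describe the last configuration of $\rho_K$. ∎

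### D Proof of Lemma 14

Let $u'\in L(w\sigma)$, and take a static execution witnessing it. Deleting the processes of round $k$ leaves a static execution. Its full sequence $u$ of views of round $k$ is in $L(w)$. The deleted steps, together with the observations that form $u'$, witness that $(u,u')\in R_{A_k,\sigma}$.

Conversely, let $u=g_1\cdots g_n\in L(w)$ be witnessed at times $\tau_1\le\dots\le\tau_n$, and let $(u,u')\in R_{A_k,\sigma}$. Add the processes of the corresponding run at round $k$. At time $\tau_i$, insert the steps and observations performed on $g_i$. These steps affect neither the lower rounds nor the view of round $k$. We obtain a witness that $u'\in L(w\sigma)$.

It remains to build the transducer. Write $\sigma=(\mu,\vec d)$ and let $F=\{q\mid\mu(q)=c\}$. In a run that ends with letter $\sigma$, exactly $\sum_{q\notin F}\mu(q)\le c|Q|$ processes end outside $F$. The transducer *tracks* this number of processes individually, starting from arbitrary states of $A$. It also stores the current view and the registers.

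For the other processes, it stores only the set $S$ of occupied states, as in the abstract semantics of [14]. Initially $S$ is any subset of $A$. An enabled transition from $q\in S$ to $q'$ replaces $S$ by $S\cup\{q'\}$ or by $(S\setminus\{q\})\cup\{q'\}$. A state of the transducer is final if $S=F$, the registers contain $\vec d$, and each $q\notin F$ holds exactly $\mu(q)$ tracked processes.

Every run in the definition of $R_{A,\sigma}$ yields an accepting run of the transducer, by tracking the processes that end outside $F$.

Conversely, take an accepting run of the transducer. We build by induction a concrete run with the same input, output, registers and tracked processes, in which the untracked processes occupy exactly $S$. Only the transitions of untracked processes need attention.

- If the new set is $(S\setminus\{q\})\cup\{q'\}$, all untracked processes in $q$ take the transition, one after the other.
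- If the new set is $S\cup\{q'\}$, add to the run built so far a copycat of an untracked process in $q$, and let only this copycat take the transition.

At the end, add copycats until every state of $F$ holds at least $c$ processes. The final letter is then $\sigma$. ∎
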